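\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ESS}{\operatorname{ESS}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thrm}{Theorem}
\newtheorem{lemm}[thrm]{Lemma}
\newtheorem{prop}[thrm]{Proposition}
\theoremstyle{definition}
\newtheorem{deff}[thrm]{Definition}
\theoremstyle{remark}
\newtheorem{rmrk}[thrm]{Remark}
\newtheorem{exmp}[thrm]{Example}

\title{\bf Consistent Adaptive Multiple Importance Sampling with Optimized Discarding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive Multiple Importance Sampling (AMIS) with flat re-weighting was shown by Thijssen and Kappen to be consistent when the weighted samples have a uniformly bounded moment of order $r>1$. Their theorem does not cover the variant that competed with the balance heuristic in their experiments, which discards early samples so as to maximize the effective sample size (ESS). We prove that the flat and the optimized estimator are consistent for every adaptation rule if and only if the supremum, over the proposals, of the tails of the weighted samples is integrable. Under this first moment condition, the probability that the algorithm ever makes an error of a given size while reporting an ESS of at least $L$ is exponentially small in $L$. If the condition fails, there are proposals for which no discarding rule works. We also find the exact, and strictly stronger, condition under which all rules that do not lower the ESS are consistent, and the sharp moment condition for controlled diffusions.
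\end{abstract}

\section{Introduction}

Importance sampling estimates an expected value by averaging weighted draws from a proposal distribution. A good proposal is seldom known at the outset, so it is natural to learn one from the draws themselves \cite{oh,cornuet}. One is then left with samples of very different quality, and has to decide how to combine them.

The Adaptive Multiple Importance Sampling (AMIS) algorithm of \cite{cornuet} combines them with the balance heuristic, at a cost that is quadratic in the number of proposals. A modified version with growing batches is proved consistent in \cite{marin}. The cheap alternative is flat re-weighting, which takes the plain average of the weighted samples. Thijssen and Kappen \cite[Theorem~1]{tk} proved that flat-AMIS converges almost surely, whatever the adaptation, if the weighted samples are uniformly bounded in $L^r$ for some $r>1$. Delyon and Portier \cite{delyon} added a central limit theorem when $r>2$ and the conditional variances converge.

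The weakness of a flat average is that a few samples from poor proposals can dominate it. For this reason it is proposed in \cite{tk} to discard an initial segment, chosen to maximize the Effective Sample Size (ESS) of what remains. In the experiments reported there this rule nearly matches the balance heuristic, but the authors point out that their consistency theorem does not apply to it. Later work has considered other ways to forget early samples. Weights based on estimated variances are studied numerically in \cite{delyon}. Owen and Zhou \cite{owen} explain that such weights cause a bias, since they suppress large observations, and recommend deterministic weights instead. A related data-driven deletion rule for steady-state simulation is analyzed in \cite{wang}. To our knowledge, the consistency of ESS-optimized discarding has remained open.

The concern about bias applies here too, because the optimized rule tends to cut just after a large observation. Nevertheless, we show that the optimization requires no additional assumption. We give one condition, weaker than the $L^r$ bound of \cite{tk}, that is necessary and sufficient for consistency under all adaptation rules, for the flat and the optimized estimator alike. The same condition yields an error bound that is exponential in the observed ESS and holds at all times simultaneously.

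For the flat estimator alone, sufficiency is a form of the classical strong law under stochastic domination, cf.\ \cite[Theorem~2.19]{hall}. Exponential bounds without moment assumptions are familiar for self-normalized sums with a fixed starting point \cite{shao,howard}. The new difficulty is that our starting point is selected afterwards, from an unbounded number of candidates. We resolve it by showing that all starting points that are ever selected with an ESS of order $L$ lie close to one of $e^{o(L)}$ stopping times, counted in expectation.

\paragraph{Outline.}
Section~\ref{sect:amis} describes the algorithm. Section~\ref{sect:main} contains the main theorem, and shows that optimized discarding does not increase the asymptotic variance. In Section~\ref{sect:other} we treat general rules that do not lower the ESS, and in Section~\ref{sect:diff} we turn to diffusion processes. The lemmas and the longer proofs are in Appendix~\ref{app}.

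\section{AMIS with checkpoints}\label{sect:amis}

In this section we set up a single algorithm that contains both flat-AMIS and optimized discarding.

Let $Q$ be a probability measure and $h$ a real function with $a=\E_Q|h|\in(0,\infty)$. We wish to estimate $\psi=\E_Q[h]$. Let $\mathcal P$ be a nonempty class of proposals. As in \cite{tk}, we assume that for each $P\in\mathcal P$ the function $h$ vanishes $Q$-almost surely on every $P$-null set. The weighted sample $Y^P=h\,dQ/dP$ then satisfies
\begin{align*}
\E_P[Y^P]=\psi,\qquad \E_P|Y^P|=a.
\end{align*}

We number the samples consecutively, and let $\F_i$ be the information available after sample $i$. An \emph{adaptation rule} is any measurable way of choosing $P_i\in\mathcal P$ from $\F_{i-1}$. Given $\F_{i-1}$, we draw $X_i\sim P_i$ and put $Y_i=Y^{P_i}(X_i)$. Batches of arbitrary sizes $N_1,N_2,\ldots$ are obtained by keeping the proposal fixed within a batch.

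For a \emph{window} $(t,n]=\{t+1,\ldots,n\}$ define
\begin{gather*}
S(t,n]=\sum_{i=t+1}^n|Y_i|,\qquad V(t,n]=\sum_{i=t+1}^nY_i^2,\\
\hat\psi(t,n]=\frac1{n-t}\sum_{i=t+1}^nY_i,\qquad \ESS(t,n]=\frac{S(t,n]^2}{V(t,n]},
\end{gather*}
where empty sums and $0/0$ are zero. For $h\geq0$, which is the case in which optimized discarding is run in \cite{tk}, this is the sample ESS used there. For signed $h$ we compute the ESS from absolute values. Note that
\begin{align}\label{eq:ess}
\ESS(t,n]\leq n-t,\qquad S(t,n]\leq\ESS(t,n]\max_{t<i\leq n}|Y_i|.
\end{align}

\begin{deff}
A set of \emph{checkpoints} is a nonempty, possibly random, set $\T\subset\{0,1,2,\ldots\}$ such that $\{t\in\T\}\in\F_t$ for all $t$. We write $t_*=\min\T$. A window $(t,n]$ with $t<n$ is \emph{admissible} if $t\in\T$ and
\begin{align*}
\ESS(s,n]\leq\ESS(t,n]\qquad\text{for all }s\in\T\text{ with }s\leq t.
\end{align*}
\end{deff}

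\begin{algorithm}
\caption{AMIS with checkpoints}\label{algo}
For $n=1,2,\ldots$ do
\begin{description}
\item[Adaptation.] Choose $P_n\in\mathcal P$ on the basis of $\F_{n-1}$.
\item[Generation.] Draw $X_n\sim P_n$ and compute $Y_n$.
\item[Discarding.] If $n>t_*$, choose any $t_n$ for which $(t_n,n]$ is admissible.
\item[Output.] If $n>t_*$, return $\hat\psi_n=\hat\psi(t_n,n]$.
\end{description}
\end{algorithm}

With $\T=\{0\}$, Algorithm~\ref{algo} is flat-AMIS. For any $\T$, a checkpoint $t<n$ that maximizes $\ESS(t,n]$ gives an admissible window, however ties are broken. Thus $\T=\{N_1+\cdots+N_k:k\geq1\}$ covers the optimized discarding of \cite[Section~4]{tk}. Restricting $k$ to powers of two gives the cheaper version suggested there.

\section{Consistency of optimized discarding}\label{sect:main}

In this section we determine exactly when Algorithm~\ref{algo} is consistent. The answer depends only on the \emph{tail envelope}
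\begin{align*}
G(y)=\sup_{P\in\mathcal P}P\big(|Y^P|>y\big),\qquad y\geq0,
\end{align*}
and the condition is
\begin{align}\label{eq:cond}
\int_0^\infty G(y)\,dy<\infty.
\end{align}
It says that the $|Y^P|$ are stochastically dominated by one integrable variable; see \cite{leskela} for the relation to uniform integrability. The hypothesis $\|Y^P\|_r<C$ of \cite[Theorem~1]{tk} gives $G(y)\leq(C/y)^r$, and so implies Eq.~\eqref{eq:cond}. For a finite class $\mathcal P$, Eq.~\eqref{eq:cond} always holds.

\begin{thrm}[Exact condition for consistency]\label{thrm:main}
\leavevmode
\begin{enumerate}
\item Suppose that Eq.~\eqref{eq:cond} holds. Then for every adaptation rule and every set of checkpoints, the output of Algorithm~\ref{algo} satisfies
\begin{align*}
\hat\psi_n\to\psi\qquad\text{a.s.}
\end{align*}
Moreover, for every $\eps>0$ there are $c,C>0$, depending only on $\eps$, $a$ and $G$, such that for all $L\geq1$
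\begin{align}\label{eq:exp}
\Pr\left(\begin{array}{c}\text{there is an admissible window $(t,n]$ with}\\
\ESS(t,n]\geq L\ \text{ and }\ |\hat\psi(t,n]-\psi|>\eps\end{array}\right)\leq Ce^{-cL}.
\end{align}
\item Suppose that Eq.~\eqref{eq:cond} fails. Then there is a deterministic sequence of proposals in $\mathcal P$ for which
\begin{align*}
\limsup_{n\to\infty}\ \min_{0\leq t<n}|\hat\psi(t,n]|=\infty\qquad\text{a.s.}
\end{align*}
\end{enumerate}
\end{thrm}

\begin{proof}
\emph{Part 1.} We may assume $\eps\leq1$. Call a window \emph{inaccurate} if $|\hat\psi(t,n]-\psi|>\eps$. Given $L,R\geq1$, say that it is \emph{near} a time $\sigma$ if
\begin{align}\label{eq:near}
\sigma\leq t\qquad\text{and}\qquad S(\sigma,t]\leq2L\max\{R,S(t,n]\}.
\end{align}
Let $\sigma$ be a stopping time. By Lemma~\ref{lemm:local}, the probability that some inaccurate window with $\ESS\geq L$ is near $\sigma$ is at most $C_1Re^{-c_1L}\Pr(\sigma<\infty)$, where $c_1$ and $C_1$ do not depend on $R$ or $L$. Lemma~\ref{lemm:anchor}, with $\theta=c_1/2$, provides an $R$ that does not depend on $L$, and stopping times $\sigma_\gamma$ with
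\begin{align*}
\sum_\gamma\Pr(\sigma_\gamma<\infty)\leq C_2e^{c_1L/2},
\end{align*}
such that every admissible window with $\ESS<2L$ is near one of them. Hence the probability that some inaccurate admissible window has $L\leq\ESS<2L$ is at most $C_1C_2Re^{-c_1L/2}$. Summing this bound over $L,2L,4L,\ldots$ gives Eq.~\eqref{eq:exp}.

By Lemma~\ref{lemm:slln}, $S(0,n]/n\to a$ almost surely, and therefore also $\max_{i\leq n}|Y_i|/n\to0$. Admissibility and Eq.~\eqref{eq:ess} now give
\begin{align*}
\ESS(t_n,n]\geq\ESS(t_*,n]\to\infty\qquad\text{a.s.}
\end{align*}
On the other hand, Eq.~\eqref{eq:exp} shows that the ESS of the inaccurate admissible windows is almost surely bounded. So $(t_n,n]$ is inaccurate for only finitely many $n$. Since $\eps$ is arbitrary, $\hat\psi_n\to\psi$.

\emph{Part 2.} As $G$ is nonincreasing, $\sum_nG(nK)=\infty$ for every $K>0$. We can therefore let $K_n\to\infty$ so slowly that $\sum_nG(nK_n)=\infty$. Choose $P_n$ such that
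\begin{align*}
p_n=P_n\big(|Y^{P_n}|>nK_n\big)\geq\tfrac12G(nK_n).
\end{align*}
Let $A_n=\{S(0,n-1]\leq nK_n/2\}$. By Markov's inequality, $\Pr(A_n)\geq1-2a/K_n\to1$. If, for some $M$, the event $A=\{\sum_np_n\ind_{A_n}\leq M\}$ had positive probability, we would get $M\geq\sum_np_n\Pr(A_n\cap A)=\infty$. Hence $\sum_np_n\ind_{A_n}=\infty$ almost surely. By the conditional Borel--Cantelli lemma, $A_n\cap\{|Y_n|>nK_n\}$ occurs infinitely often. On this event $|\hat\psi(t,n]|\geq K_n/2$ for all $t<n$.
\end{proof}

Part 2 excludes every discarding rule, even one that knows $\psi$. Its mechanism is that of Kesten's theorem \cite{kesten} on i.i.d.\ variables with infinite mean, although here every $Y_n$ has mean $\psi$.

\begin{exmp}
The exponential order in Eq.~\eqref{eq:exp} cannot be improved. Let $\T=\{0\}$, and let the $Y_i$ be independent and uniform on $\{0,2\}$. With probability $2^{-L}$ the first $L$ of them equal $2$, and then the window $(0,L]$ has ESS equal to $L$ and error $1$.
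\end{exmp}

\begin{rmrk}
Since Eq.~\eqref{eq:exp} covers all $n$ at once, it applies when sampling is stopped as soon as the reported ESS reaches $L$. The constants depend on $G$, so the ESS does not become a distribution-free diagnostic; compare \cite{chatterjee}.
\end{rmrk}

In \cite[Section~7]{tk} it is observed numerically that the ESS of the optimized estimator grows with the slope of the limiting proposal, whereas discarding half of the samples halves the slope. The next result explains the first observation. It also extends the central limit theorem of \cite[Theorem~1]{delyon} to optimized discarding, for classes with a square integrable dominating variable.

\begin{prop}\label{prop:clt}
Suppose that $\int_0^\infty yG(y)\,dy<\infty$, and that $n^{-1}\sum_{i\leq n}\E[Y_i^2\mid\F_{i-1}]$ converges almost surely to a constant $m_2$. Then $t_n/n\to0$ and $\ESS(t_n,n]/n\to a^2/m_2$ almost surely, and $\sqrt n(\hat\psi_n-\psi)$ converges in distribution to $\mathcal N(0,m_2-\psi^2)$.
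\end{prop}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\section{AMIS with other discarding rules}\label{sect:other}

One might expect that Theorem~\ref{thrm:main} holds simply because the retained window has at least the ESS of the full sample. In this section we show that this property is not enough, and we determine how much more integrability it requires.

Call a sequence of random times $0\leq t_n<n$ \emph{ESS-improving} if $\ESS(t_n,n]\geq\ESS(0,n]$ for all $n$. The times may depend on the samples in any way, and no checkpoints are involved.

\begin{thrm}\label{thrm:other}
The convergence $\hat\psi(t_n,n]\to\psi$ holds almost surely for every adaptation rule and every ESS-improving sequence if and only if
\begin{align}\label{eq:log}
\int_0^\infty G(y)\sqrt{\log(e+y)}\,dy<\infty.
\end{align}
\end{thrm}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

In particular, all such rules are consistent under the $L^r$ bound of \cite{tk}. When Eq.~\eqref{eq:cond} holds and Eq.~\eqref{eq:log} fails, the proof exhibits a very simple inconsistent rule: keep either all samples or the last $r_n$, whichever gives the larger ESS, where $r_n$ is deterministic and of order $\log n$. For such a class, maximizing the ESS over all discarding times is consistent, while maximizing it over these two is not.

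\section{Optimized discarding for diffusion processes}\label{sect:diff}

In this section we check Eq.~\eqref{eq:cond} for proposals that are obtained by controlling a diffusion.

Under $Q$, let $dX_\tau=\mu_\tau d\tau+\Sigma_\tau dW_\tau$ for $0\leq\tau\leq T$, where $W$ is a Brownian motion, and let $h$ be a function of the path. For a progressively measurable control $u$ with bounded energy $\int_0^T|u_\tau|^2d\tau$, define $P^u$ by
\begin{align*}
D^u=\frac{dP^u}{dQ}=\exp\left(\int_0^Tu_\tau^\top dW_\tau-\frac12\int_0^T|u_\tau|^2d\tau\right).
\end{align*}
By Girsanov's theorem, $W^u=W-\int u\,d\tau$ is a Brownian motion under $P^u$, so that $X$ acquires the additional drift $\Sigma u$. The weighted sample is $h/D^u$.

In \cite[Theorem~4]{tk}, flat-AMIS is shown to be consistent for uniformly bounded controls and $h\in L^r(Q)$ with $r>1$. Both assumptions can be weakened, and discarding can be included.

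\begin{thrm}\label{thrm:diff}
Let $\mathcal P=\{P^u:u\in\mathcal U\}$. Suppose that
\begin{enumerate}
\item there is a constant $\Gamma>0$ with $\int_0^T|u_\tau|^2d\tau\leq\Gamma$ a.s.\ for all $u\in\mathcal U$;
\item $\E_Q\big[|h|\sqrt{\log(e+|h|)}\big]<\infty$.
\end{enumerate}
Then Eq.~\eqref{eq:cond} holds, so that Algorithm~\ref{algo} is consistent and satisfies Eq.~\eqref{eq:exp}.
\end{thrm}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{exmp}
The moment in Condition~2 is sharp, even for constant controls. Let $\phi\geq0$ be any finite function with $\phi(y)=o(y\sqrt{\log y})$ as $y\to\infty$. We construct an integrable $h\geq0$ with $\E_Q\phi(h)<\infty$ for which Eq.~\eqref{eq:cond} fails.

Let $T=1$, let $X=W$ be one-dimensional, and let $\mathcal U$ consist of the constants $u\in[0,1]$. For numbers $x_j\geq2^j$ with $x_{j+1}\geq x_j+1$, put
\begin{align*}
A_j=\{x_j\leq W_1\leq x_j+1/x_j\},\quad q_j=Q(A_j),\quad H_j=\frac1{x_jq_j},\quad h=\sum_{j\geq1}H_j\ind_{A_j}.
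\end{align*}
Then $\E_Qh=\sum_j1/x_j\leq1$. The ratio $H_j/e^{x_j^2/2}$ lies between two positive absolute constants. We can therefore choose $x_j$ so large that $q_j\phi(H_j)=\phi(H_j)/(x_jH_j)\leq2^{-j}$, which gives $\E_Q\phi(h)<\infty$.

On $A_j$ we have $ux_j-\frac12\leq\log D^u\leq ux_j+1$. So for $y=H_je^{-ux_j-2}$ we have $h/D^u>y$ on $A_j$, and
\begin{align*}
G(y)\geq P^u(A_j)\geq q_je^{ux_j-1/2}=\frac{e^{-5/2}}{x_jy}.
\end{align*}
Letting $u$ range over $[0,1]$, we see that the integral of $G$ over $[H_je^{-x_j-2},H_je^{-2}]$ is at least $e^{-5/2}$. These intervals move off to infinity, so $G$ is not integrable, and Part~2 of Theorem~\ref{thrm:main} applies.
\end{exmp}

\appendix

\section{Lemmas and proofs}\label{app}

We write $\E_i=\E[\,\cdot\mid\F_i]$. In Lemmas~\ref{lemm:dom}--\ref{lemm:anchor} we assume Eq.~\eqref{eq:cond}. Note that $G(y)\leq a/y$, and define the nonincreasing function
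\begin{align*}
z(v)=\inf\{y\geq0:G(y)<v\},\qquad 0<v<1.
\end{align*}
Let $Z=z(U)$, with $U$ uniform on $(0,1)$. Since $z(v)>y$ implies $v\leq G(y)$, we have $\Pr(Z>y)\leq G(y)$. In particular $\E Z=\int_0^1z(v)\,dv<\infty$.

Take i.i.d.\ uniform variables $\xi_1,\xi_2,\ldots$, independent of everything else, and add $\xi_1,\ldots,\xi_i$ to $\F_i$. This does not change the conditional law of $Y_i$ given $\F_{i-1}$. From now on we use the enlarged filtration.

\begin{lemm}\label{lemm:dom}
There are adapted uniform variables $U_i$, each independent of $\F_{i-1}$, such that almost surely $U_i\leq G(y)$ for all $0\leq y<|Y_i|$. Consequently $|Y_i|\leq Z_i$, where $Z_i=z(U_i)$.
\end{lemm}
\begin{proof}
Let $\pi_i$ be the conditional law of $|Y_i|$ given $\F_{i-1}$, and put
\begin{align*}
U_i=\pi_i\big((|Y_i|,\infty)\big)+\xi_i\,\pi_i\big(\{|Y_i|\}\big).
\end{align*}
This is the randomized probability integral transform, which is uniform given $\F_{i-1}$, see \cite{ruschendorf}. For $y<|Y_i|$ we have $U_i\leq\pi_i((y,\infty))\leq G(y)$. The last claim follows from the definition of $z$.
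\end{proof}

The next lemma is Kolmogorov's truncation argument.

\begin{lemm}\label{lemm:slln}
Almost surely $\hat\psi(0,n]\to\psi$ and $S(0,n]/n\to a$. If $\E Z^2<\infty$, then also $n^{-1}\sum_{i\leq n}(Y_i^2-\E_{i-1}Y_i^2)\to0$ almost surely.
\end{lemm}
\begin{proof}
Let $\zeta_i$ be $Y_i$, $|Y_i|$ or $Y_i^2$, with $p=1$, $1$ or $2$ respectively. Then $|\zeta_i|\leq Z_i^p$ and $\E Z^p<\infty$. Put $\zeta_i'=\zeta_i\ind\{Z_i^p\leq i\}$. Since $\sum_i\Pr(Z^p>i)<\infty$, we have $\zeta_i'=\zeta_i$ eventually. Since $\sum_ii^{-2}\E[Z^{2p};Z^p\leq i]<\infty$, the martingale $\sum_i(\zeta_i'-\E_{i-1}\zeta_i')/i$ is bounded in $L^2$ and converges. Finally, $|\E_{i-1}(\zeta_i-\zeta_i')|\leq\E[Z^p;Z^p>i]\to0$. Kronecker's lemma gives $n^{-1}\sum_{i\leq n}(\zeta_i-\E_{i-1}\zeta_i)\to0$.
\end{proof}

Fix $b_0>0$ with $\int_{b_0}^\infty G(y)\,dy\leq a/2$. For a stopping time $\sigma$ and $x\geq0$, let
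\begin{align*}
\nu(\sigma,x)=\#\{t\geq\sigma:S(\sigma,t]\leq x\},
\end{align*}
which is zero if $\sigma=\infty$.

\begin{lemm}\label{lemm:wald}
$\E[\nu(\sigma,x)\mid\F_\sigma]\leq2(x+b_0)/a$.
\end{lemm}
\begin{proof}
Along every path,
\begin{align*}
\sum_{t\geq\sigma}\ind\{S(\sigma,t]\leq x\}\min(|Y_{t+1}|,b_0)\leq x+b_0.
\end{align*}
Take conditional expectations, using $\E_t\min(|Y_{t+1}|,b_0)\geq a-\int_{b_0}^\infty G(y)\,dy\geq a/2$.
\end{proof}

We now come to the two main lemmas. The words \emph{inaccurate} and \emph{near} have the meaning given in the proof of Theorem~\ref{thrm:main}, see Eq.~\eqref{eq:near}.

\begin{lemm}[Errors near a stopping time]\label{lemm:local}
For $0<\eps\leq1$ there are $c_1,C_1>0$, depending only on $\eps$, $a$ and $G$, with the following property. For all $L,R\geq1$ and every stopping time $\sigma$, the probability that some inaccurate window with $\ESS\geq L$ is near $\sigma$ is at most $C_1Re^{-c_1L}\Pr(\sigma<\infty)$.
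\end{lemm}
\begin{proof}
We work conditionally on $\F_\sigma$, on the event $\{\sigma<\infty\}$. The letter $C$ denotes constants that depend only on $\eps$, $a$ and $G$. Let $\eta=\eps/512$, choose $b\geq1$ with $\E[Z;Z>b]\leq\eta$, and put $\kappa=8b/\eps+2$. By enlarging $C_1$ we may assume $L\geq16\kappa^2$. Define
\begin{gather*}
B_i=|Y_i|\ind\{|Y_i|>b\},\qquad B(t,n]=\sum_{i=t+1}^nB_i,\\
\Delta_i=Y_i\ind\{|Y_i|\leq b\}-\E_{i-1}\big[Y_i\ind\{|Y_i|\leq b\}\big].
\end{gather*}
By Lemma~\ref{lemm:dom}, $\E_{i-1}B_i\leq\eta$. Hence $|Y_i-\psi-\Delta_i|\leq B_i+\eta$. Also $|\Delta_i|\leq2b$.

Consider an inaccurate window $(t,n]$ near $\sigma$ with $\ESS(t,n]\geq L$. Its length $\ell=n-t$ is at least $L$, by Eq.~\eqref{eq:ess}. We bound separately the probability that there is such a window of each of two types.

\emph{Type 1: $B(t,n]\leq\eps\ell/4$.} Then $|\sum_{i=t+1}^n\Delta_i|\geq\eps\ell/2$. Furthermore $S(t,n]\leq(b+1)\ell$, so that
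\begin{align}\label{eq:type1}
t\geq\sigma,\qquad S(\sigma,t]\leq2LR(b+1)\ell.
\end{align}
For fixed $t$ and $\ell$, the event in Eq.~\eqref{eq:type1} belongs to $\F_t$. Given $\F_t$, the Azuma--Hoeffding inequality bounds the probability of the deviation by $2\exp(-\eps^2\ell/(32b^2))$. By Lemma~\ref{lemm:wald}, the expected number of $t$ that satisfy Eq.~\eqref{eq:type1} is at most $CLR\ell\leq CR\ell^2$. So a window of Type~1 exists with probability at most
\begin{align*}
CR\sum_{\ell\geq L}\ell^2e^{-\eps^2\ell/(32b^2)}\leq CRe^{-\eps^2L/(64b^2)}.
\end{align*}

\emph{Type 2: $B(t,n]>\eps\ell/4$.} Being positive, $B(t,n]$ exceeds $b\geq1$. Let $x\in\{1,2,4,\ldots\}$ be such that $x\leq B(t,n]<2x$, and let $m=\lceil8x/\eps\rceil$. Then
\begin{align}\label{eq:m}
\ell<8x/\eps\leq m\leq16x/\eps,\qquad 2m\eta\leq x/16.
\end{align}
Moreover $S(t,n]\leq b\ell+2x\leq\kappa x$. Since $\ESS(t,n]\geq L\geq16\kappa^2$, this gives
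\begin{align}\label{eq:V}
V(t,n]\leq\kappa^2x^2/L,\qquad \max_{t<i\leq n}|Y_i|\leq x/4.
\end{align}
Let $s$ be the last of the times $\sigma,\sigma+m,\sigma+2m,\ldots$ that does not exceed $t$, so that $(t,n]\subset(s,s+2m]$. Let $\rho$ be the first $i>s$ with $B(s,i]\geq x/4$, and put $\lambda=L/(2\kappa^2x)$. We claim that
\begin{align}\label{eq:three}
S(\sigma,s]\leq2LR\kappa x,\qquad \rho\leq s+2m,\qquad \prod_{i=\rho+1}^{\rho+2m}(1+\lambda B_i)\geq e^{\lambda x/4}.
\end{align}
The first inequality holds because the window is near $\sigma$, and the second because $B(s,n]\geq x$. For the third, note that the indices of the window before $\rho$ contribute less than $x/4$ to $B(t,n]$. The index $\rho$, if it lies in the window, contributes at most $x/4$, by Eq.~\eqref{eq:V}. The indices of the window after $\rho$ thus contribute at least $x/2$. Keep only their factors, since all other factors are at least one. From $\log(1+y)\geq y-y^2/2$ for $y\geq0$, the logarithm of the product is at least
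\begin{align*}
\frac{\lambda x}2-\frac{\lambda^2\kappa^2x^2}{2L}=\frac{\lambda x}4.
\end{align*}
This proves the claim.

The events in Eq.~\eqref{eq:three} no longer refer to the window. Fix $x$ and $q\geq0$, and put $s=\sigma+qm$. Then $s$ and $\rho$ are stopping times, and we bound the three events in reverse order.

Given $\F_\rho$, on $\{\rho<\infty\}$, the product has expectation at most $e^{2m\lambda\eta}\leq e^{\lambda x/16}$. By Markov's inequality, the third event has conditional probability at most $e^{-\lambda x/8}=e^{-L/(16\kappa^2)}$.

The second event implies $\sum_{i=s+1}^{s+2m}\min(B_i,x)\geq x/4$. The conditional means of these terms add up to at most $x/16$, by Eq.~\eqref{eq:m}, and each conditional variance is at most $\E[\min(Z,x)^2]$. Chebyshev's inequality for the centered sum bounds the probability of the second event, given $\F_s$, by
\begin{align*}
\frac{2m\,\E[\min(Z,x)^2]}{(x/8)^2}\leq\frac Cx\,\E[\min(Z,x)^2].
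\end{align*}

The first event belongs to $\F_s$. It holds for at most $1+\nu(\sigma,2LR\kappa x)/m$ values of $q$. By Lemma~\ref{lemm:wald} and $m\geq x\geq1$, this number has expectation at most $CLR$.

Summing over $q$ and over $x=2^j$, we find that a window of Type~2 exists with probability at most
\begin{align*}
CLRe^{-L/(16\kappa^2)}\;\E\sum_{j\geq0}2^{-j}\min(Z,2^j)^2.
\end{align*}
The terms with $2^j\leq Z$ add up to at most $2Z$, and so do the remaining terms. The bound is therefore at most $CRe^{-L/(32\kappa^2)}$, which completes the proof.
\end{proof}

The second main lemma is where admissibility enters. If a window with a small ESS is admissible, then every longer window that starts at a checkpoint has a small ESS too, and so must contain a large sample. We use this to link the window to the first checkpoint by a chain of large samples, and then count the chains.

\begin{lemm}[Few stopping times suffice]\label{lemm:anchor}
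For every $\theta>0$ there is an $R\geq1$, depending only on $\theta$, $a$ and $G$, such that for every $L\geq1$ there is a countable family of stopping times $\sigma_\gamma$ with the following properties.
\begin{enumerate}
\item $\sum_\gamma\Pr(\sigma_\gamma<\infty)\leq C_2e^{\theta L}$, where $C_2=e^{2b_0/a}$.
\item Almost surely, every admissible window with $\ESS<2L$ is near some $\sigma_\gamma$.
\end{enumerate}
\end{lemm}
\begin{proof}
Choose $\delta\in(0,1)$ with $(4/a)\int_0^\delta z(v)\,dv\leq\theta$, and let $R=\max(1,a/\delta)$, so that $G(R)\leq\delta$. For $i\geq0$ let $i^+$ be the first checkpoint that is at least $i$, or $\infty$ if there is none. This is a stopping time. Put $i_0=0$ and $U_0=0$.

Let $\gamma=(i_1,\ldots,i_m)$ be a deterministic increasing tuple of positive integers, with $m\geq0$. Say that $\gamma$ is a \emph{chain} if for $j=1,\ldots,m$
\begin{align}\label{eq:chain}
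i_{j-1}^+<i_j,\qquad U_{i_{j-1}}<U_{i_j}\leq\delta,\qquad S(i_{j-1}^+,i_j-1]\leq2Lz(U_{i_j}).
\end{align}
The event $A_\gamma$ that $\gamma$ is a chain belongs to $\F_{i_m}$. We may thus define a stopping time by $\sigma_\gamma=i_m^+$ on $A_\gamma$, and $\sigma_\gamma=\infty$ otherwise. The empty tuple is always a chain, and its stopping time is $t_*$.

\emph{Property 1.} For $0<w\leq\delta$ let
\begin{align*}
F_m(w)=\sum_{\gamma\text{ of length }m}\Pr\big(A_\gamma\cap\{U_{i_m}\leq w\}\big),
\end{align*}
so that $F_0=1$. Write a tuple of length $m+1$ as $(\gamma,i)$. Apart from $U_i$, everything in its defining conditions is $\F_{i-1}$-measurable, and $U_i$ is uniform and independent of $\F_{i-1}$. Integrating over the value $v$ of $U_i$, and then summing over $i$, we obtain
\begin{align*}
F_{m+1}(w)=\int_0^w\sum_{\gamma\text{ of length }m}\E\Big[\ind_{A_\gamma}\ind\{U_{i_m}<v\}\,\nu\big(i_m^+,2Lz(v)\big)\Big]dv.
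\end{align*}
The two indicators are $\F_{i_m^+}$-measurable. By Lemma~\ref{lemm:wald},
\begin{align*}
F_{m+1}(w)\leq\int_0^wf(v)F_m(v)\,dv,\qquad f(v)=\frac{4Lz(v)+2b_0}a.
\end{align*}
Induction gives $F_m(w)\leq(\int_0^wf)^m/m!$. Hence
\begin{align*}
\sum_\gamma\Pr(\sigma_\gamma<\infty)\leq\sum_{m\geq0}F_m(\delta)\leq\exp\Big(\int_0^\delta f(v)\,dv\Big)\leq C_2e^{\theta L}.
\end{align*}

\emph{Property 2.} The $U_i$ are almost surely distinct. Let $(t,n]$ be admissible with $\ESS(t,n]<2L$. Starting from the empty chain, we extend a chain $\gamma=(i_1,\ldots,i_m)$ while maintaining
\begin{align}\label{eq:inv}
\sigma_\gamma\leq t,\qquad U_k>U_{i_m}\quad\text{for all }k\in(\sigma_\gamma,t].
\end{align}
The empty chain satisfies this, because $t\in\T$.

Write $\sigma=\sigma_\gamma$ and $M=\max_{\sigma<k\leq n}|Y_k|$. Since $\sigma$ is a checkpoint and $\sigma\leq t$, admissibility gives $\ESS(\sigma,n]<2L$. By Eq.~\eqref{eq:ess},
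\begin{align*}
S(\sigma,n]\leq2LM.
\end{align*}
If $M\leq\max\{R,S(t,n]\}$, the window is near $\sigma$ and we are done.

Otherwise $M=|Y_k|>R$ for an index $k$ that cannot lie in $(t,n]$, so $k\in(\sigma,t]$. Let $i$ minimize $U_i$ over $(\sigma,t]$. By Eq.~\eqref{eq:inv} and Lemma~\ref{lemm:dom},
\begin{align*}
U_{i_m}<U_i\leq U_k\leq G(R)\leq\delta,\qquad z(U_i)\geq z(U_k)\geq M.
\end{align*}
In particular $S(\sigma,i-1]\leq2Lz(U_i)$, so $(\gamma,i)$ satisfies Eq.~\eqref{eq:chain}. Its stopping time $i^+$ is at most $t$, because $t\in\T$. By the choice of $i$, Eq.~\eqref{eq:inv} holds for $(\gamma,i)$. As $i^+>\sigma$, the construction ends after finitely many steps.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
We have $\E Z^2<\infty$ and $m_2\geq a^2>0$. By Lemma~\ref{lemm:slln}, almost surely and uniformly in $t<n$,
\begin{align*}
S(t,n]=a(n-t)+o(n),\qquad V(t,n]=m_2(n-t)+o(n).
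\end{align*}
Admissibility and Eq.~\eqref{eq:ess} give
\begin{align*}
n-t_n\geq\ESS(t_n,n]\geq\ESS(t_*,n]=\big(a^2/m_2+o(1)\big)n.
\end{align*}
The retained window thus has length of order $n$, so $\ESS(t_n,n]=(a^2/m_2+o(1))(n-t_n)$. Comparing with the previous display, we get $t_n/n\to0$ and the stated limit of the ESS.

Let $M_n=\sum_{i\leq n}(Y_i-\psi)$. The averaged conditional variances of this martingale tend to $m_2-\psi^2$, and the conditional Lindeberg condition holds because $|Y_i-\psi|\leq Z_i+|\psi|$. By the martingale central limit theorem \cite[Corollary~3.1]{hall}, these two facts imply that $M_n/\sqrt n$ converges in distribution to $\mathcal N(0,m_2-\psi^2)$. By Doob's inequality, $\E\max_{t\leq\delta n}M_t^2\leq4\delta n\E Z^2$ for every $\delta>0$. Together with $t_n/n\to0$, this gives $M_{t_n}/\sqrt n\to0$ in probability. The result follows from $\hat\psi_n-\psi=(M_n-M_{t_n})/(n-t_n)$.
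\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrm:other}]
\emph{Sufficiency.} Eq.~\eqref{eq:log} implies Eq.~\eqref{eq:cond} and $\E[Z\sqrt{\log(e+Z)}]<\infty$. The sequence $d_i=i/\sqrt{\log(e+i)}$ increases to infinity. For $y>0$ and $k=\lceil y\sqrt{\log(e+y)}\rceil$ we have
\begin{align*}
\sum_{i\geq1}\min\Big(1,\frac{y^2}{d_i^2}\Big)\leq k+\frac{Cy^2\log(e+k)}k\leq C'\big(1+y\sqrt{\log(e+y)}\big).
\end{align*}
Hence $\sum_i\E\min(1,Z_i^2/d_i^2)<\infty$, and so $\sum_iZ_i^2/d_i^2<\infty$ almost surely. Kronecker's lemma gives $V(0,n]=o(d_n^2)$. Since $S(0,n]/n\to a$, it follows that
\begin{align}\label{eq:grow}
\ESS(t_n,n]/\log n\geq\ESS(0,n]/\log n\to\infty\qquad\text{a.s.}
\end{align}
Fix $\eps\in(0,1]$. Apply Lemma~\ref{lemm:local} with a deterministic $\sigma=t$, with $R=1$, and with $L=L_t=1+(2/c_1)\log(t+1)$. Every window $(t,n]$ is near $t$, so the probability that one of them is inaccurate and has $\ESS\geq L_t$ is at most $C_1(t+1)^{-2}$. Almost surely this happens for only finitely many $t$. For each of these, $\hat\psi(t,n]\to\psi$ by Lemma~\ref{lemm:slln}. By Eq.~\eqref{eq:grow}, $\ESS(t_n,n]\geq L_{t_n}$ for all large $n$. Hence $(t_n,n]$ is inaccurate only finitely often.

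\emph{Necessity.} Suppose that Eq.~\eqref{eq:log} fails. We may assume Eq.~\eqref{eq:cond}, since otherwise $t_n=0$ is a counterexample by Theorem~\ref{thrm:main}. We combine large samples with atypical runs of logarithmic length, as in the Erd\H os--R\'enyi law \cite{erdos}.

Since $G$ is positive everywhere, there are $P_\circ\in\mathcal P$, a number $y_0\geq|\psi|+1$, and an interval $J$, equal to $[y_0,2y_0]$ or $[-2y_0,-y_0]$, with $p=P_\circ(Y^{P_\circ}\in J)>0$. Choose $\beta\in(0,1]$ with $p^\beta\geq1/2$, and put
\begin{align*}
K=32a/\sqrt\beta,\qquad y_j=K4^j/\sqrt j\quad(j\geq1).
\end{align*}
For $j\geq1$ we have $y_j<y_{j+1}\leq4y_j$, so the integral in Eq.~\eqref{eq:log} over $[y_j,y_{j+1}]$ is at most a constant times $4^jG(y_j)$. Thus $\sum_j4^jG(y_j)=\infty$.

For $j\geq1$ and $4^j<i\leq2\cdot4^j$, use a fixed proposal under which $|Y_i|>y_j$ has probability at least $G(y_j)/2$. At all other times use $P_\circ$. For $4^j<n\leq4^{j+1}$ put $r_n=\lceil\beta j\rceil$. Take $t_n=n-r_n$ if $n>4$ and $\ESS(n-r_n,n]\geq\ESS(0,n]$, and $t_n=0$ otherwise. This sequence is ESS-improving.

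The samples are independent. The stretch $(2\cdot4^j,4^{j+1}]$ contains at least $4^j/j$ disjoint blocks of length $\lceil\beta j\rceil$. Each block has all its values in $J$ with probability at least $p2^{-j}$, so the probability that none does is at most $\exp(-p2^j/j)$. This is summable. Almost surely, for all large $j$ there is therefore such a block, ending at a time $n_j$. Its ESS is at least $\beta j/4$, and its average differs from $\psi$ by at least $1$.

By the second Borel--Cantelli lemma, for infinitely many $j$ the stretch $(4^j,2\cdot4^j]$ contains a sample with $|Y_i|>y_j$. For all large such $j$, Lemma~\ref{lemm:slln} gives
\begin{align*}
\ESS(0,n_j]\leq\frac{(2a\,4^{j+1})^2}{y_j^2}=\frac{\beta j}{16}.
\end{align*}
At these times the rule retains just the block. So the error is at least $1$ infinitely often, almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrm:diff}]
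Under $P^u$ we have $\log D^u=\int_0^Tu_\tau^\top dW^u_\tau+\frac12\int_0^T|u_\tau|^2d\tau$. The stochastic integral has quadratic variation at most $\Gamma$, so its absolute value exceeds $s$ with probability at most $2e^{-s^2/(2\Gamma)}$. For $v\geq0$ and $\omega(v)=\Gamma/2+2\sqrt{\Gamma v}$ this gives
\begin{align*}
P^u\big(|\log D^u|>\omega(v)\big)\leq2e^{-2v}.
\end{align*}
Put $\ell=\log\max(|h|,e)\geq1$. If $|\log D^u|\leq\omega(v)$ and $|h|/D^u>e^v$, then
\begin{align*}
v-\omega(v)<\ell,\qquad e^vD^u\leq\min\big(e^\ell,e^{v+\omega(v)}\big).
\end{align*}
Neither bound depends on $u$. Changing the measure to $Q$ and taking the supremum over $u$, we get
\begin{align}\label{eq:Gdiff}
e^vG(e^v)\leq2e^{-v}+\E_Q\Big[\min\big(e^\ell,e^{v+\omega(v)}\big)\ind\{v-\omega(v)<\ell\}\Big].
\end{align}
The inequality $v-\omega(v)<\ell$ can be written as $(\sqrt v-\sqrt\Gamma)^2<\ell+3\Gamma/2$. Since $\ell\geq1$, it implies $\omega(v)\leq A\sqrt\ell$ for a constant $A$ that depends only on $\Gamma$, and hence also $v<\ell+A\sqrt\ell$. The integral over $v\geq0$ of the variable inside the expectation is therefore at most
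\begin{align*}
\int_{-\infty}^{\ell+A\sqrt\ell}\min\big(e^\ell,e^{v+A\sqrt\ell}\big)\,dv=e^\ell\big(1+2A\sqrt\ell\big).
\end{align*}
Integrating Eq.~\eqref{eq:Gdiff} gives $\int_1^\infty G(y)\,dy\leq2+\E_Q[e^\ell(1+2A\sqrt\ell)]$, which is finite by Condition~2.
\end{proof}

\end{document}
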